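# UNIVERSAL PORTFOLIOS FOR PREDICTABLE MARKETS WITHOUT SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2004) compared a universal portfolio with the maximum wealth, earned by holding the best stock every day, when side information names that stock in advance. We shall determine how much is lost by an investor who has no side information and must find the pattern of the market from past prices. The market has finitely many price-relative vectors, no stock is always best, and at most $f(k)$ different stretches of $k$ days occur. For superlinear, subexponential $f$ of regular growth, we obtain an asymptotic formula, including the constant, for the logarithm of the minimax ratio of wealths. One strategy attains it for all such $f$ without knowing $f$ or the horizon, and the bound cannot be improved for stationary ergodic markets. For $f(k)=\delta k$ and positive price relatives the ratio is polynomial, and we find its degree asymptotically as $\delta\to\infty$. A special case gives the logarithmic asymptotics of the number of words of complexity at most $f$.

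**1. Introduction and preliminaries.** Cover and Ordentlich (1996) showed how a universal portfolio can use side information. Tan (2004) considered a two-stock market with $M$ price-relative vectors in which a relationship among past prices determines the better stock. If that stock is announced each morning, the beta-weighted $(\alpha_1,\alpha_2)$ portfolio earns the maximum wealth up to a factor $O(n^{\alpha_1+\alpha_2})$. This leaves open the cost of discovering the relationship. The schemes of Algoet (1992) and of Feder, Merhav and Gutman (1992) need no announcement and achieve optimal long-run averages, but there is no rate of convergence valid for all ergodic sources (Shields (1993)). We shall measure predictability by the number of different stretches of $k$ days, and find the cost of discovery to first order.

The closest earlier work concerns words. Mauduit and Moreira (2010) gave upper and lower bounds for the number of words whose complexity is bounded by a subexponential function. For complexity at most $\delta k$, Raskhodnikova et al. (2013) bounded the number $z$ of Lempel–Ziv phrases, and Kociumaka, Navarro and Prezza (2023) showed that $\Theta(\delta\log(n/\delta)\log n)$ bits are needed to describe such a word. Kempa and Kociumaka (2020) obtained the tight order $\delta\log\delta\log n$, for large $n$, for the number of runs in its Burrows–Wheeler transform. Kosoy (2026) gave a predictor making $O(z\log n)$ mistakes. To our knowledge, the leading constant was not known for polynomial complexity, even in the counting problem.

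Let $A$ be a set of $M$ nonzero *price-relative vectors* in $[0,\infty)^m$, and let $B$ be the simplex of portfolios. A *strategy* chooses $\mathbf b_t\in B$ as a function of $\mathbf x_1,\dots,\mathbf x_{t-1}\in A$. Its wealth and the *maximum wealth* are

$$S_n=\prod_{t=1}^n\mathbf b_t\cdot\mathbf x_t,\qquad S_n^*=\prod_{t=1}^n\max_i x_{ti}.\tag{1}$$

Thus $S_n/S_n^*$ is the product of the *relative returns* $\rho(\mathbf b_t,\mathbf x_t)$, where $\rho(\mathbf b,\mathbf a)=\mathbf b\cdot\mathbf a/\max_i a_i\le1$.

We regard $\mathbf x^n=(\mathbf x_1,\dots,\mathbf x_n)$ as a word with letters in $A$. A *factor* is a word formed by consecutive letters. The *complexity* $p(k)$ of a finite or infinite word is its number of distinct factors of length $k$. Throughout,

$$f(k)=k\,d(k),\qquad d:[1,\infty)\to[M,\infty)\ \text{nondecreasing}.$$

Let $X_n(f)$ be the set of words of length $n$ with $p(k)\le f(k)$ for all $k$. The *minimax ratio* is

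$$V_n(f)=\inf_{\text{strategies}}\ \max_{\mathbf x^n\in X_n(f)}\frac{S_n^*}{S_n}.\tag{2}$$

We call $f$ *regular* if one of the following holds.

(A) $f$ is convex for large $k$, and $d(2k)\le Dd(k)$ for some $D\ge2$ and all $k\ge1$.

(B) $d(\lambda k)/d(k)\to\infty$ for every $\lambda>1$, and $k^{-1}\ln d(k)$ eventually decreases to $0$.

These conditions cover every unbounded subexponential $d$ in Hardy's logarithmico-exponential class, according as $kd'(k)/d(k)$ has a finite or an infinite limit.

The prices enter the answer through one number. Define the polytope

$$Q=\Big\{q\in[0,\infty)^A:\ \sum_{\mathbf a}q_{\mathbf a}\rho(\mathbf b,\mathbf a)\le1\ \text{ for all }\mathbf b\in B\Big\}\subset[0,1]^A$$

and the constant

$$\kappa=\min\{s\in[0,1]:\ \|q\|_{1/(1-s)}\le1\ \text{ for all }q\in Q\}.\tag{3}$$

By linear programming duality, $\kappa=0$ exactly when one stock is best in every vector of $A$. **We exclude this trivial case.** We shall see that $\kappa<1$ when all price relatives are positive. Put

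$$g(k)=\begin{cases}\kappa\ln d(k)&\text{if }\kappa<1,\\ \ln f(k)&\text{if }\kappa=1,\end{cases}\tag{4}$$

$$\Lambda(n,s)=\frac ns\,g(s)+\sum_{0\le j\le\log_2s}d(s2^{-j})\,g(s2^{-j}),\qquad \Lambda_n(f)=\inf_{s\ge1}\Lambda(n,s).\tag{5}$$

Our main result, Theorem 2, is that

$$\ln V_n(f)\sim\Lambda_n(f)\qquad\text{for every regular } f \text{ with } d(k)\to\infty,$$

and that one strategy achieves this for all such $f$. For example, if $A=\{(1,\beta),(\beta,1)\}$ with $0<\beta<1$, and $f(k)=Ck^2$ with $C\ge2$, then

$$\ln V_n(f)\sim\{1-\log_2(1+\beta)\}\sqrt{2Cn}\,\ln n .$$

We record two facts about (5) for regular $f$. First, $\Lambda_n\to\infty$, because $\Lambda(n,s)\ge g(1)(n/s+\log_2s)$. Second, $\Lambda_n=o(n)$, because $g(s)/s\to0$. Consequently, any choice of $s=s(n)$ with $\Lambda(n,s)\le\Lambda_n+1$ tends to infinity. We call such a choice a *near-minimizer*.

**2. Upper bounds for ratio of wealths.** We begin with the properties of $\kappa$.

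**Lemma 1.** (i) *For every probability vector $w$ on $A$ there is $\mathbf b\in B$ with $\rho(\mathbf b,\mathbf a)\ge w_{\mathbf a}^{\kappa}$ for all $\mathbf a$.*

(ii) *If $0<\kappa'<\kappa$, there is a probability vector $w$, not a point mass, with $(w_{\mathbf a}^{1-\kappa'})\in Q$.*

(iii) *$\kappa=1$ if and only if there are $\mathbf o,\mathbf o'\in A$ such that every best stock of $\mathbf o$ has price relative $0$ in $\mathbf o'$. In that case there is $\theta>0$ such that*

$$\rho(\mathbf b,\mathbf o)+\theta\rho(\mathbf b,\mathbf o')\le1\quad\text{for all }\mathbf b\in B.\tag{6}$$

*Proof.* (i) Hölder's inequality gives $\sum q_{\mathbf a}w_{\mathbf a}^\kappa\le1$ on $Q$. By duality, some $\mathbf b\ge0$ with $\sum b_i\le1$ satisfies the required inequalities. Increase a coordinate until the sum is $1$.

(ii) Some $q\in Q$ has $\|q\|_{1/(1-\kappa')}>1$. Divide it by this norm. The result lies in $Q$ and has all entries below $1$. Raise its entries to the power $1/(1-\kappa')$.

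(iii) Given such a pair, (6) holds at the vertices of $B$ for small $\theta$, and hence on $B$. Then $Q$ contains a vector with entries $1$ and $\theta$, so $\kappa=1$. If there is no such pair, a vector of $Q$ with an entry $1$ has all other entries $0$. Each vertex of $Q$ is then a unit vector or has all entries below $1$. For a sufficiently large finite exponent all the vertices have norm at most $1$, so $\kappa<1$. ∎

The next lemma lets us use the aggregating method of Vovk (1998).

**Lemma 2.** *There is $\gamma_0\in[0,1)$, positive if $\kappa<1$ and zero if $\kappa=1$, with the following property. For $u\ge2$, $\gamma=\gamma_0/u$ and any probability vector $w$, some $\mathbf b\in B$ satisfies*

$$\rho(\mathbf b,\mathbf a)\ge\{\gamma+(1-\gamma)w_{\mathbf a}\}^{\kappa(1+1/u)}\quad\text{for all }\mathbf a\in A.\tag{7}$$

*Proof.* For $\kappa=1$ use Lemma 1(i). Let $\kappa<1$. By Lemma 1(iii), the portfolio spread equally over the best stocks of any $\mathbf a$ has relative return at least some $\rho_0>0$ on every vector of $A$. Choose $0<\tau<1/2$ with $(2\tau)^\kappa\le\rho_0$. Put $\gamma_0=\tau/(2M)$ and $v_{\mathbf a}=\gamma+(1-\gamma)w_{\mathbf a}$.

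If some $w_{\mathbf a}\ge1-\tau$, use the portfolio just described. It has relative return $1$ on $\mathbf a$, and all other entries of $v$ are at most $2\tau$.

Otherwise every $v_{\mathbf a}\le1-\tau/2$, so $v_{\mathbf a}^{1/u}\le e^{-M\gamma}\le1/\|v\|_1$. Apply Lemma 1(i) to $v/\|v\|_1$. ∎

For each integer $u\ge2$ we define a randomized *forecaster*, which copies from the past in the manner of Ziv and Lempel (1977). It divides time into consecutive *phrases*, each having a *level* $j\ge-1$. Suppose a phrase of level $j$ has ended on day $t$; initially $t=0$ and $j=-1$. The forecaster draws $j'\in\mathbb Z$ with probability $2^{-|j'-j|}/3$. The next level is $j'$ if $j'\ge0$ and $2^{j'+1}\le t$, and is $-1$ otherwise.

A phrase of level $-1$ lasts one day, and the forecast is a uniformly random letter. A phrase of level $j\ge0$ lasts $uc$ days, where $c=2^j$. Before each of its days, let $v$ denote the last $2c$ letters observed.

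1. As long as $v$ has a period less than $c$, the forecast continues its least period.
2. Suppose that $v$ first has no such period after day $t$, with $r$ days of the phrase remaining. Each $\Delta\ge1$ for which $v$ also occurs ending on day $t-\Delta$ defines a continuation of length $r$ by the recursion $\mathbf x_i=\mathbf x_{i-\Delta}$. The forecaster chooses uniformly among the *distinct* continuations and follows its choice to the end of the phrase. If there is none, it forecasts a fixed letter.
3. If $\kappa=1$, it also chooses a day of the phrase and a letter, uniformly, when the phrase begins. On that day it forecasts that letter instead.

Put $k_j=(u+3)2^j$. An interval of $u2^j$ days is *old* if, together with the preceding $2^{j+1}$ days, it lies in $[1,n]$ and carries a word that also occurs in $\mathbf x^n$ with an earlier start. Otherwise it is *new*.

**Lemma 3.** *Let $\mathbf x^n\in X_n(f)$, and suppose a phrase of level $j\ge0$ occupies an old interval. Conditionally on the choices made in earlier phrases,*

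(i) *if $\kappa<1$, it contains at most one wrong forecast with probability at least $\{2(u+3)d(k_j)\}^{-1}$;*

(ii) *if $\kappa=1$, it contains no wrong forecast with probability at least $\{2M(u+3)f(k_j)\}^{-1}$.*

*Proof.* Suppose rule 1, using a period $\pi<c$, fails on day $i$. If the last $2c$ letters then had a period $\pi'<c$, we would get

$$\mathbf x_i=\mathbf x_{i-\pi'}=\mathbf x_{i-\pi'-\pi}=\mathbf x_{i-\pi},$$

a contradiction. Hence rule 1 fails at most once in the phrase.

Since the interval is old, the true continuation is among those in rule 2. We count them. Occurrences of $v$ are at least $c$ days apart. So at most $u$ shifts satisfy $\Delta<(u+1)c$, and at most one satisfies $t-\Delta<3c$.

For each continuation arising from one of the other shifts, fix such a shift $\Delta$. Consider the $c$ factors of length $k_j$ beginning on the days

$$t-\Delta-2c+1-h,\qquad 0\le h<c.$$

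They lie in $[1,t]$, and each contains $v$ at offset $h$, followed by the continuation. A word cannot contain $v$ at two offsets less than $c$ apart. Thus each of these factors determines both $h$ and the continuation. The total number of continuations is therefore at most

$$u+1+f(k_j)/c\le2(u+3)d(k_j).$$

This proves (i). For (ii), rule 3 chooses a prescribed day and its true letter with probability $1/(Muc)\ge1/(Mk_j)$. Prescribe the day on which rule 1 fails, if there is one. ∎

We now define the strategy. Let $e_t$ be the number of wrong forecasts up to day $t$, let $\xi_{t+1}$ be the next forecast, and let $\gamma=\gamma_0/u$. Taking expectations over the forecaster's choices, with $0^0=1$, put

$$W_t=E\,\gamma^{e_t},\qquad w_{\mathbf a}=W_t^{-1}E\big[\gamma^{e_t}\mathbf 1\{\xi_{t+1}=\mathbf a\}\big].$$

These quantities depend only on $\mathbf x^t$. Moreover $W_t>0$, and

$$W_{t+1}/W_t=\gamma+(1-\gamma)w_{\mathbf x_{t+1}}.$$

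*Fund $u$* holds the uniform portfolio for $u$ days, and afterwards the portfolio (7) for this $w$. Our *universal portfolio* gives initial capital $1/\{u(u-1)\}$ to fund $u$, for $u=2,3,\dots$. It depends only on $A$. By (7), its wealth $\hat S_n$ satisfies, for every $u$,

$$\ln(S_n^*/\hat S_n)\le\kappa(1+1/u)\ln(1/W_n)+u\ln m+2\ln u.\tag{8}$$

**Theorem 1.** *There is a constant $K$, depending only on $A$, with the following property. For every $f$, regular or not, every $\mathbf x^n\in X_n(f)$, and all integers $u\ge2$ and $J\ge1$,*

$$\ln\frac{S_n^*}{\hat S_n}\le\Big(1+\frac Ku\Big)\Big\{\frac n{k_J}G_J+\sum_{j=1}^J\big(d(k_j)+4\big)G_j\Big\}+Ku\,d(k_0),\tag{9}$$

*where $k_j=(u+3)2^j$ and $G_j=g(k_j)+K\ln u$.*

*Proof.* We use a block tree (Belazzougui et al. (2021); Kociumaka, Navarro and Prezza (2023)) and average over the position of its grid. The constant $K$ may increase from line to line.

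Fix $\sigma\in\{0,\dots,u2^J-1\}$. For $0\le j\le J$, the *blocks of level $j$* are the integer intervals $(\sigma+iu2^j,\ \sigma+(i+1)u2^j]$, $i\in\mathbb Z$, that meet $[1,n]$. Let $\nu_j$ be the number of new ones.

Start with the blocks of level $J$ and proceed recursively. Keep each old block. Split each new block of positive level into those of its halves that meet $[1,n]$. Split each new block of level $0$ into its days in $[1,n]$, and give these level $-1$. We obtain a forest whose leaves partition $[1,n]$.

The forest has at most $2\sum_{j\ge1}\nu_j+u\nu_0$ edges. A depth-first traversal shows that the absolute differences between the levels of successive leaves, starting from level $-1$, sum to at most $J+1$ plus twice the number of edges.

Consider the event that the forecaster's phrases are these leaves, that it guesses every single day correctly, and that the event of Lemma 3 occurs in every old leaf. Its contribution to $W_n$ gives

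$$\kappa\ln\frac1{W_n}\le\sum_{\text{old leaves}}G_{\text{level}}+K\Big(J+1+\sum_{j\ge1}\nu_j+u\nu_0\Big).\tag{10}$$

Here, when $\kappa<1$, the factor $\gamma$ for a wrong forecast is covered by the term $K\ln u$ in $G_j$.

Each old leaf is the first leaf of a root, or the first leaf of the right half of a split block of higher level. Since $G_j$ is nondecreasing,

$$\sum_{\text{old leaves}}G_{\text{level}}\le\Big(\frac n{u2^J}+2\Big)G_J+\sum_{j=1}^J\nu_jG_j.\tag{11}$$

Finally, take $\sigma$ uniformly at random. A new interval of length $u2^j$ meeting $[1,n]$ ends before day $(u+2)2^j$, or ends after day $n$, or ends where a factor of length $(u+2)2^j$ first occurs. There are at most $(u+2)2^j(d(k_j)+2)$ such intervals. Each is a block with probability $1/(u2^j)$, so

$$E\nu_j\le(1+2/u)(d(k_j)+2).$$

As $W_n$ does not depend on $\sigma$, we may average (10) and (11). Together with (8), this gives (9). ∎

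**3. Lower bounds and asymptotic behaviour.** We first evaluate (5) for rapidly growing $f$.

**Lemma 4.** *Under* (B), $\Lambda_n(f)\sim\kappa\,n\ln n/f^{-1}(n)$.

*Proof.* Condition (B) implies that $f$ is eventually continuous and that $\ln k=o(\ln d(k))$. Put $s^*=f^{-1}(n)$, so that $d(s^*)=n/s^*$ and $\ln d(s^*)\sim\ln n$.

Let $s$ be a near-minimizer. If $s\le s^*$, the first term of (5) is at least $\kappa n\ln d(s^*)/s^*$. If $s\ge s^*$, the term $d(s)g(s)$ is at least the same quantity.

Conversely, take $s=s^*/\lambda$ with $\lambda>1$. Then $g(s)\le\kappa\ln n$, and $\sum_jd(s2^{-j})=O(d(s))=o(n/s)$. Let $\lambda\downarrow1$. ∎

Say that a random word *has cost $h$* if, for every strategy, the product of the relative returns over that word has expectation at most $e^{-h}$. By conditioning, costs add when independent words are concatenated. Since $\rho\le1$, a cost remains valid when fixed letters are inserted.

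**Lemma 5.** *Let $0<\varepsilon<1/100$ and $D\ge2$. There is $\delta_0=\delta_0(\varepsilon,D,A)$ with the following property. Suppose $d(1)\ge\delta_0$, and $f$ satisfies* (B) *or satisfies* (A) *with constant $D$. Then for all large $T$ there is a random word $Y$ of length $T$, made of independent segments of fixed lengths, such that*

(i) *for $1\le k\le T$, the periodic sequence $YYY\cdots$ always has at most $f(\max(1,k-1))-Mk$ factors of length $k$;*

(ii) *the segments have nonnegative costs whose sum, after any two are deleted, is at least $(1-10\varepsilon)\Lambda_T(f)$.*

*Proof.* We hide information in the contents and the positions of isolated groups of letters, as do Kociumaka, Navarro and Prezza (2023, Section IV). Steps 2 and 3 choose their shapes and spacings so that no constant factor is lost.

*Step 1: slots.* Take $w$ from Lemma 1(ii) with $\kappa'=(1-\varepsilon)\kappa$, and let $w_{\min}$ be its least positive entry. Fix $N$ so large that

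$$Z=N^{1+\varepsilon}\ge\max(2D,\ 1+N/w_{\min}).$$

As in the code of Tunstall (1967), draw letters independently from $w$ until the product of their probabilities is at most $1/N$. There are at most $N/w_{\min}$ possible words. Let $\ell$ be their greatest length.

For any strategy, $\prod_t\rho(\mathbf b_t,\mathbf x_t)w_{\mathbf x_t}^{-\kappa'}$ is a supermartingale, since $(w_{\mathbf a}^{1-\kappa'})\in Q$. The stopped word therefore has cost

$$\kappa'\ln N\ge(1-2\varepsilon)\kappa\ln Z.\tag{12}$$

Fix distinct letters $\mathbf o,\mathbf o'$, satisfying (6) if $\kappa=1$. A *slot* is an interval of $\ell$ positions. It is either *filled* with an independent copy of the stopped word, padded with $\mathbf o$, or consists of $\mathbf o$ alone. A slot has at most $Z$ possible contents.

If $\kappa=1$, write $R$ for the product of a strategy's relative returns. Then (6) gives $\theta R(\mathbf o^j\mathbf o')\le R(\mathbf o^j)-R(\mathbf o^{j+1})$. Summing over $j$ shows that

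$$\mathbf o^j\mathbf o',\ \text{ with } j \text{ uniform on }\{0,\dots,H-1\},\ \text{ has cost }\ln(\theta H).\tag{13}$$

Steps 2–5 treat case (A).

*Step 2: segments.* Put $\Gamma=20D^3/\varepsilon$ and require $\delta_0\ge\Gamma$. Define a set $I$ of positive integers recursively. Writing $\mu(i)=|I\cap[1,i]|$, put $i$ in $I$ when $2^i\ge2\ell$ and $d(2^i)\ge\Gamma Z^{\mu(i-1)+1}$.

The quotient $d(2^i)/(\Gamma Z^{\mu(i)})$ is always at least $1$. If $i\in I$, it is at most half its previous value. If $i\notin I$ and $2^i\ge2\ell$, it is less than $Z$. Hence

$$\Gamma Z^{\mu(i)}\le d(2^i)\ \text{ for all } i,\qquad d(2^i)<\Gamma Z^{\mu(i)+1}\ \text{ for large } i.\tag{14}$$

A *burst of order $i$* occupies positions $0,\dots,2^{i+1}-1$. It has the marker $\mathbf o'$ at $0$, a filled slot starting at $2^{i'}$ for each $i'\in I$ with $i'\le i$, and $\mathbf o$ elsewhere. Extend bursts by $\mathbf o$ in both directions, and regard the slots of higher index as unfilled. We claim that all bursts of all orders together have at most

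$$3Z\ell k+5D^2f(k)/\Gamma\tag{15}$$

factors of length $k$.

Windows meeting at most one of the marker and the slots give at most $k+Z(k+\ell)\le3Z\ell k$ words. Suppose a window meets two of them, and the last slot it meets starts at $2^{i'}$. The preceding slot or marker ends before $\frac34 2^{i'}$, so $2^{i'}\le4k$. The window thus starts in $(-k,4k]$. By (14), the slots starting at or before $4k$ have at most $d(4k)/\Gamma\le D^2d(k)/\Gamma$ joint contents. This proves (15).

For a real $L$, put $H=\lfloor\varepsilon L\rfloor$. A *segment of size $L$* consists of a *head* of $2H$ letters and a *tail* of $\lceil L\rceil$ letters $\mathbf o$. The head is $\mathbf o^j$, with $j$ uniform as in (13), followed by a burst of the largest order $i$ with $2^{i+1}\le H$, and padded with $\mathbf o$.

We use only sizes $L\ge L_0$, where $L_0$ is large and may depend on $f$. The segment then has length at most $(1+3\varepsilon)L$, and $2^i\ge\varepsilon L/8$. By (14) and (A),

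$$d(8L)\le K_1Z^{\mu(i)},\qquad K_1=\Gamma ZD^{\lceil\log_2(64/\varepsilon)\rceil}.$$

Require $\delta_0^{\varepsilon}\ge K_1$. By (12), the slots of the segment then have total cost at least $(1-3\varepsilon)\kappa\ln d(8L)$. If $\kappa=1$, (13) adds at least $(1-3\varepsilon)\ln(8L)$. In both cases the segment has cost

$$h(L)=(1-3\varepsilon)g(8L).$$

Set $h(L)=0$ for $L<L_0$.

*Step 3: the sizes.* Take $L_0$ inside the range where $f$ is convex. Let $f_0=0$ on $[0,L_0]$ and $f_0(k)=(1-4\varepsilon)(f(k)-f(L_0))$ beyond. Then $f_0$ is convex, $d_0(k)=f_0(k)/k$ is nondecreasing, and $d_0(k)\ge(1-5\varepsilon)d(k)$ for $k\ge L_0/\varepsilon$. Define the convex function

$$F(k)=\sum_{j\ge0}2^jf_0(k2^{-j})=k\sum_{j\ge0}d_0(k2^{-j}).$$

It satisfies $F(k)-2F(k/2)=f_0(k)$.

Let $F'$ be the right derivative, and put $L_i=\min\{L:F'(L)\ge i\}$ for $i\ge1$. Then $L_0\le L_1\le L_2\le\cdots$ and $L_i\to\infty$. Exactly $\lfloor F'(L)\rfloor$ of $L_1,L_2,\dots$ are at most $L$. Integrating, we obtain

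$$F(k)-k\le\sum_{i\ge1}(k-L_i)_+\le F(k).\tag{16}$$

Since $\min\{L,(k-L)_+\}=(k-L)_+-2(k/2-L)_+$, it follows that

$$\sum_{i\ge1}\min\{L_i,(k-L_i)_+\}\le f_0(k)+k.\tag{17}$$

Put $T'=T/(1+3\varepsilon)$, and let $z$ be the largest integer with $L_1+\dots+L_z\le T'$. The word $Y$ consists of independent segments of sizes $L_1,\dots,L_z$, with the last tail extended to make the length $T$.

*Step 4: proof of* (i). Windows of length $k$ meeting at most one head are counted by (15). We count the others by their starting positions modulo $T$.

If the first head met is that of segment $i$, the window crosses the $i$th tail. This leaves at most $(k-1-L_i)_+$ starting positions. The window also starts after the preceding head, which leaves at most $(1+3\varepsilon)L_i$ positions when $i\ge2$. By (17), there are at most $k+(1+3\varepsilon)(f_0(k-1)+k)$ such windows.

Write $k^-=\max(1,k-1)$. The number of factors plus $Mk$ is thus at most

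$$(1-\varepsilon)f(k^-)+(3Z\ell+M+3)k+\frac{\varepsilon f(k)}{4D}.$$

For large $\delta_0$ the middle term is at most the last. Since $f(k)\le2Df(k^-)$, assertion (i) follows.

*Step 5: proof of* (ii). Put $s=L_{z+1}$ and $s_j=s2^{-j}$. Then $s\to\infty$ with $T$. By (16),

$$(z+1)s=\sum_{i=1}^{z+1}L_i+\sum_{i\ge1}(s-L_i)_+\ge T'+F(s)-s.$$

For $r\ge2$, convexity gives

$$F'(s_r)\le\frac{F(2s_r)-F(s_r)}{s_r}=2d_0(s_{r-1})+\sum_{j\ge r}d_0(s_j)\le\sum_{j\ge r-2}d_0(s_j).$$

Hence the number of segments of size greater than $s_r$ is at least

$$\frac{T'}s-2+\sum_{0\le j\le r-3}d_0(s_j).$$

Multiply this by $h(s_r)-h(s_{r+1})\ge0$ and sum over $r\ge2$. The result is

$$\sum_{i=1}^zh(L_i)\ge\Big(\frac{T'}s-2\Big)h(s_2)+\sum_{j\ge0}d_0(s_j)h(s_{j+3}).$$

For $s_j\ge L_0/\varepsilon$ we have $h(s_{j+3})=(1-3\varepsilon)g(s_j)$. Therefore, after deleting two segments, the total cost is at least

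$$(1-8\varepsilon)\Lambda(T,s)-4h(s)-O(1),$$

where the last term is bounded in $T$. For large $\delta_0$,

$$4h(s)\le4g(8s)\le8g(s)\le\varepsilon d(s)g(s)\le\varepsilon\Lambda(T,s).$$

As $\Lambda(T,s)\ge\Lambda_T\to\infty$, assertion (ii) follows.

*Step 6: case* (B). Define $s$ by $f(s)=(M+1)T$, so that $s\sim f^{-1}(T)$. Put

$$L=\Big\lceil\frac{s\ln Z}{(1-\varepsilon)\ln d(s)}\Big\rceil .$$

Both $L$ and $T/L$ tend to infinity. Let $Y$ consist of $\lfloor T/L\rfloor$ segments, each a filled slot padded with $\mathbf o$ to length $L$, with the last padded further to reach length $T$. By (12) and Lemma 4, all but two of them have total cost at least $(1-3\varepsilon-o(1))\Lambda_T$. This is (ii).

For (i), at most $k$ windows modulo $T$ cross the end of $Y$. If $k\le L/2$, each other window meets at most one slot, and these give at most $Z(k+\ell)$ words. Thus (i) holds for large $\delta_0$.

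If $L/2<k\le s+1$, the other windows give at most

$$LZ^{k/L+2}\le2kZ^3d(k-1)^{1-\varepsilon}$$

words, by the monotonicity of $k^{-1}\ln d(k)$. Again (i) holds for large $\delta_0$.

Finally, if $s+1<k\le T$, there are at most $T$ factors, and $T+Mk\le f(s)\le f(k-1)$. ∎

**Theorem 2.** *Consider a market with finitely many price-relative vectors in which no stock is always best, and let $\hat S_n$ be the wealth of the universal portfolio of Section 2.*

(i) *If $f$ is regular and $d(k)\to\infty$, then, as $n\to\infty$,*

$$\ln V_n(f)\ \sim\ \max_{\mathbf x^n\in X_n(f)}\ln\frac{S_n^*}{\hat S_n}\ \sim\ \Lambda_n(f).\tag{18}$$

(ii) *If $f(k)=\delta k$, the first two quantities in* (18), *divided by $\Lambda_n(f)$, have all their limit points in $[1-\eta_\delta,1+\eta_\delta]$. Here $\eta_\delta$ is finite and tends to $0$ as $\delta\to\infty$.*

*The lower bounds hold even if only prefixes of infinite sequences of complexity at most $f$ are allowed.*

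*Proof.* For the upper bound, fix an integer $U\ge2$ and let $s$ be a near-minimizer. For large $n$, choose $J$ with $U+3\le s2^{-J}<2U+6$, and put $u=\lfloor s2^{-J}\rfloor-3$. Then $k_{J-j}\le s2^{-j}$ and $s\le(1+1/U)k_J$.

Compare (9) with (5) term by term. If $d\to\infty$, the factors $(d+4)/d$ and $(g+K\ln u)/g$ tend to $1$, while the terms with bounded argument contribute $O(1)$. The upper limit of the quotient by $\Lambda_n$ is therefore at most $(1+K/U)(1+1/U)$. Let $U\to\infty$. If $d\equiv\delta$, the choice $U=1+\lceil\ln\delta\rceil$ gives a finite upper limit, which is at most $1+O(\ln\ln\delta/\ln\delta)$ for large $\delta$.

For the lower bound, fix $\varepsilon$ and choose an integer $P$ with $d(P)\ge\delta_0$. This is possible in (i), and in (ii) once $\delta\ge\delta_0$. The function $f_P(k)=f(Pk)/P=k\,d(Pk)$ satisfies the hypotheses of Lemma 5. Its function (4) is $g(Pk)$ if $\kappa<1$ and $g(Pk)-\ln P$ if $\kappa=1$. Comparing (5) for $f_P$ at a near-minimizer $s$ with (5) for $f$ at $Ps$, we get

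$$\Lambda_T(f_P)\ge(1-o(1))\Lambda_{PT}(f)\qquad(T\to\infty).\tag{19}$$

Take $T=\lfloor n/P\rfloor$ and the word $Y$ of Lemma 5 for $f_P$. Write $YYY\cdots$ on the days divisible by $P$, and $\mathbf o$ on all other days. We check that this sequence has complexity at most $f$.

For $k\le P$, we have $p(k)\le1+(M-1)k\le f(k)$. For $P<k\le PT$, a factor is determined by its position modulo $P$ and by $\lceil k/P\rceil$ consecutive letters of $YYY\cdots$. Thus

$$p(k)\le Pf_P(\lceil k/P\rceil-1)\le f(k).\tag{20}$$

For $k>PT$, periodicity gives $p(k)\le PT\le f(k)$.

For every strategy, Lemma 5(ii) gives

$$E(S_n/S_n^*)\le\exp\{-(1-10\varepsilon)\Lambda_T(f_P)\}.$$

Some realization does no better than this expectation. Now use (19) and $\Lambda_{PT}\ge(PT/n)\Lambda_n$, and recall that $\varepsilon$ is arbitrary. ∎

The bound cannot be improved by assuming that the market is stationary and ergodic.

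**Theorem 3.** *Under the assumptions of Theorem* 2(i), *for every strategy there is a stationary ergodic market, all of whose paths have complexity at most $f$, such that*

$$\limsup_{n\to\infty}\frac{\ln(S_n^*/S_n)}{\Lambda_n(f)}\ge1\qquad\text{almost surely}.$$

*Proof.* We nest the preceding construction in a Toeplitz sequence (Jacobs and Keane (1969)). Let $\varepsilon_i\downarrow0$ with $\varepsilon_1<1/100$, and choose $P_0$ with $d(P_0)\ge\delta_0(\varepsilon_1)$. Given $P_{i-1}$, let $Y_i$ be the word of Lemma 5 for $\varepsilon_i$ and $f_{P_{i-1}}$, of length $T_i\ge2$, and put $P_i=P_{i-1}T_i$. Take these words independent. By (19), we can choose $T_i$ so large that

$$d(P_i)\ge\delta_0(\varepsilon_{i+1}),\qquad\varepsilon_i\Lambda_{P_i}(f)\ge i,$$

and that the cost in Lemma 5(ii) is at least $(1-11\varepsilon_i)\Lambda_{P_i}(f)$.

Let $\omega$ be independent of the words and uniformly distributed on the compact group $\varprojlim\mathbb Z/P_i\mathbb Z$. If $\omega+t\equiv lP_{i-1}\pmod{P_i}$ for some $i\ge1$ and $1\le l<T_i$, let $\mathbf x_t$ be the $l$th letter of $Y_i$. Otherwise let $\mathbf x_t=\mathbf o$. For fixed words this market is stationary and ergodic, since translation by $1$ is ergodic on the group.

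For $k\le P_0$ we have $p(k)\le Mk\le f(k)$ as before. Let $P_{i-1}<k\le P_i$. Outside one residue class modulo $P_{i-1}$, the market has period $P_{i-1}$. Along that class it follows $Y_iY_i\cdots$, with the last letter of each copy possibly changed. These changes add at most $Mk'$ factors of any length $k'\le T_i$. Lemma 5(i) allows for them, so (20) holds with $P=P_{i-1}$.

In the first $P_i$ days, all but at most two segments of $Y_i$ appear whole along that class, each exactly once. Condition on $\omega$, on the other words and on the exceptional segments. We obtain

$$E(S_{P_i}/S^*_{P_i})\le\exp\{-(1-11\varepsilon_i)\Lambda_{P_i}\}.$$

By Markov's inequality, the event $\ln(S^*_{P_i}/S_{P_i})<(1-12\varepsilon_i)\Lambda_{P_i}$ has probability at most $e^{-i}$. The Borel–Cantelli lemma and Fubini's theorem give the assertion for almost every choice of the words. ∎

We next evaluate the formula in the principal cases.

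**Corollary 1.** (i) *If $f(k)=Ck^\alpha$ with $\alpha>1$ and $C\ge M$, then*

$$\ln V_n(f)\sim\Big\{\frac{C(\alpha-1)}{1-2^{1-\alpha}}\Big\}^{1/\alpha}n^{1-1/\alpha}\ln n\times\begin{cases}\kappa&\text{if }\kappa<1,\\ \alpha/(\alpha-1)&\text{if }\kappa=1.\end{cases}$$

(ii) *If $f$ satisfies* (B), *then $\ln V_n(f)\sim\kappa\,n\ln n/f^{-1}(n)$.*

(iii) *Let $f(k)=\delta k$. If $\kappa<1$, then $V_n(f)$ is polynomially bounded, and the upper and lower limits of $\ln V_n/\ln n$ are both asymptotic to $\kappa\delta\log_2\delta$ as $\delta\to\infty$. If $\kappa=1$, those of $\ln V_n/(\ln n)^2$ are both asymptotic to $\delta/(2\ln2)$.*

*Proof.* (i) Put $C'=C/(1-2^{1-\alpha})$. As $s\to\infty$, uniformly in $n$,

$$\Lambda(n,s)\sim g(s)\,(n/s+C's^{\alpha-1}).$$

A near-minimizer therefore has $\ln s\sim\alpha^{-1}\ln n$. For such $s$, $g(s)\sim\kappa(1-1/\alpha)\ln n$ if $\kappa<1$, and $g(s)\sim\ln n$ if $\kappa=1$. The second factor is least at $s^\alpha=n/\{(\alpha-1)C'\}$, where it equals $\frac{\alpha}{\alpha-1}\,n/s$.

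(ii) Apply Lemma 4.

(iii) A near-minimizer has $\ln s\sim\ln n$. Hence $\Lambda_n\sim\kappa\delta\ln\delta\,\log_2n$ if $\kappa<1$, and $\Lambda_n\sim\delta(\ln n)^2/(2\ln2)$ if $\kappa=1$. ∎

The last result returns to the setting of Cover and Ordentlich, where prices are unrestricted. For side information $y^n\in\{1,\dots,M\}^n$, put

$$S_n^*(\mathbf x^n\mid y^n)=\max_{\mathbf b(1),\dots,\mathbf b(M)\in B}\ \prod_{t=1}^n\mathbf b(y_t)\cdot\mathbf x_t .$$

**Corollary 2.** *Let $M\ge2$, let $f$ be regular with $d(k)\to\infty$, and let $\Lambda_n^\circ$ be given by* (5) *with $g=\ln f$.*

(i) *On an alphabet of $M$ letters, $\ln|X_n(f)|\sim\Lambda_n^\circ$. The same holds for the set studied by Mauduit and Moreira, consisting of the factors of length $n$ of infinite words of complexity at most $f$.*

(ii) *Let $m\ge2$ and allow all nonzero price-relative vectors in $[0,\infty)^m$. For an investor who knows $n$ and $f$ but never sees the side information,*

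$$\inf_{\text{strategies}}\ \sup_{\mathbf x^n}\ \max_{y^n\in X_n(f)}\ln\frac{S_n^*(\mathbf x^n\mid y^n)}{S_n}\ \sim\ \Lambda_n^\circ .$$

*Proof.* (i) Let $A$ consist of the $M$ unit vectors. Then $\kappa=1$ and $S_n^*=1$, and the functions $S_n$ are exactly the probability distributions on $A^n$. The minimax ratio over any set of words is therefore its cardinality. Apply Theorem 2, including its last sentence.

(ii) Cover and Ordentlich (1996) proved that, given $y^n$, the uniformly weighted universal portfolio earns at least $(n+1)^{-M(m-1)}S_n^*(\mathbf x^n\mid y^n)$. Divide the capital equally among these portfolios for $y^n\in X_n(f)$. The resulting bound is $\ln|X_n(f)|+O(\ln n)$, and (5) shows that $\ln n=o(\Lambda_n^\circ)$.

Conversely, restrict $y_t$ to $\{1,2\}$ and let $\mathbf x_t$ be the unit vector with index $y_t$. The target wealth is $1$, and (i) for two letters gives the lower bound. ∎

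**Remark 1.** In Tan's two-stock market, it suffices to bound the complexity of the sequence $y^n$ naming the better stock. Let $\beta_1$ be the least value of $a_2/a_1$ over vectors with $a_1\ge a_2$, and let $\beta_2$ be the least value of $a_1/a_2$ over the other vectors. Assume $0<\beta_1,\beta_2<1$. In the two states, every portfolio has its least relative return on the vectors proportional to $(1,\beta_1)$ and $(\beta_2,1)$. The minimax ratio is therefore that of this two-vector market. Its polytope $Q$ has one vertex off the axes, so $\kappa$ is the root of

$$\Big(\frac{1-\beta_1}{1-\beta_1\beta_2}\Big)^{1/(1-\kappa)}+\Big(\frac{1-\beta_2}{1-\beta_1\beta_2}\Big)^{1/(1-\kappa)}=1 .$$

In particular, a polynomial bound like Tan's survives the removal of the side information whenever $y^n$ has linear complexity.

**Remark 2.** Suppose an investor is told the factors of length $n$ of an infinite market sequence of complexity at most $f$. Applying Lemma 1(i) to the conditional probabilities of the uniform distribution on those factors gives $S_n^*/S_n\le f(n)^\kappa$. For $f(k)=Ck^\alpha$ this is polynomial. The much larger loss in Corollary 1(i) is thus the cost of discovering the pattern.

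**Further Comments.** (i) Each day's portfolio can be computed with polynomially many real operations. On day $t$, all funds with $u\ge t$ hold the same portfolio. For each smaller $u$, the forecaster has polynomially many states, so $W_t$ and $w$ are obtained by a forward recursion. Finding the portfolio in (7) is a linear program of fixed size.

(ii) Theorem 1 requires no regularity, but the matching lower bound is proved only under (A) or (B). For a fixed $\delta$, the exact degree in Corollary 1(iii) is not determined here.

## References

1. P. Algoet, *Universal schemes for prediction, gambling and portfolio selection*, Ann. Probab., **20**(1992), 901–941.
2. D. Belazzougui et al., *Block trees*, J. Comput. System Sci., **117**(2021), 1–22.
3. T. M. Cover and E. Ordentlich, *Universal portfolios with side information*, IEEE Trans. Inform. Theory, **42**(1996), 348–363.
4. M. Feder, N. Merhav and M. Gutman, *Universal prediction of individual sequences*, IEEE Trans. Inform. Theory, **38**(1992), 1258–1270.
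5. K. Jacobs and M. Keane, *0-1-sequences of Toeplitz type*, Z. Wahrsch. Verw. Gebiete, **13**(1969), 123–131.
6. D. Kempa and T. Kociumaka, *Resolution of the Burrows–Wheeler transform conjecture*, in Proc. 61st IEEE Symposium on Foundations of Computer Science, 2020, 1002–1013.
7. T. Kociumaka, G. Navarro and N. Prezza, *Toward a definitive compressibility measure for repetitive sequences*, IEEE Trans. Inform. Theory, **69**(2023), 2074–2092; arXiv:1910.02151.
8. V. Kosoy, *Stringological sequence prediction I: efficient algorithms for predicting highly repetitive sequences*, arXiv:2603.26852, 2026.
9. C. Mauduit and C. G. Moreira, *Complexity of infinite sequences with zero entropy*, Acta Arith., **142**(2010), 331–346.
10. S. Raskhodnikova, D. Ron, R. Rubinfeld and A. Smith, *Sublinear algorithms for approximating string compressibility*, Algorithmica, **65**(2013), 685–709.
11. P. C. Shields, *Universal redundancy rates do not exist*, IEEE Trans. Inform. Theory, **39**(1993), 520–524.
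12. C. P. Tan, *Two-stock universal portfolios with side information*, Bull. Inst. Math. Acad. Sinica, **32**(3)(2004).
13. B. P. Tunstall, *Synthesis of noiseless compression codes*, Ph.D. thesis, Georgia Institute of Technology, 1967.
14. V. Vovk, *A game of prediction with expert advice*, J. Comput. System Sci., **56**(1998), 153–173.
15. J. Ziv and A. Lempel, *A universal algorithm for sequential data compression*, IEEE Trans. Inform. Theory, **23**(1977), 337–343.
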